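# Order barriers for DICE and multistep inversions of the continuity equation

Claude

*Autonomous unpublished manuscript*

## Abstract

The DICE loss of Blickhan, Berman, Stuart, and Peherstorfer learns the gradient field that transports a population from marginals observed at time intervals of length $h$. We determine how far regularization and multistep time discretizations can improve its accuracy. We work on the torus with exact marginals, densities bounded above and below, and fields that have $k$ bounded space-time derivatives and vanish outside the observation interval. The error of the field is measured at the time nodes of the loss.

Over all data-independent hypothesis classes and penalties, even with oracle tuning, the best worst-case error of DICE is of exact order $h^{2k/(k+2)}$. We also find the exact order of every fixed linear multistep variant with nonnegative kinetic weights. It is always below $k$, even if the density has $k-1$ bounded time derivatives. In contrast, trapezoidal Action Matching on a space of trigonometric polynomials attains the error $h^k$, which is optimal among all methods. For finite-difference losses to attain $h^k$, a stencil width of order $\log(1/h)$ is necessary and sufficient.

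## 1 Introduction

### 1.1 Smooth fields versus smooth densities

A population with density $\rho$ that is carried by a gradient field $v=\nabla s^*$ satisfies $\partial_t\rho+\nabla\cdot(\rho v)=0$. The DICE method (Blickhan et al., 2025) recovers $v$ by replacing $\partial_t\rho$ with a central difference and minimizing the associated quadratic loss. Adding a function of time to the potential leaves this loss unchanged. The discretized Action Matching (AM) loss lacks this invariance and can be unbounded below.

The first-order error bound for DICE has a constant that depends on $\partial_t^2\rho$. This quantity can be large even when the field is simple. A ripple of wave number $N$ moving at constant speed has $\partial_t^2\rho$ of size $N^2$, and fine structure of this kind is typical of filamenting and chaotic flows. One may hope that a good hypothesis class or penalty filters out the resulting errors, so that only the smoothness of $v$ matters. We determine to what extent this is true.

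### 1.2 Literature review

**Losses for population dynamics.** AM is due to Neklyudov et al. (2023), and Berman et al. (2024) study its quadrature in time. Blickhan et al. (2025, Proposition 9) prove first-order convergence of DICE. In their Section 4, they note that other time discretizations are possible and argue that the error scales no worse than that of piecewise geodesic interpolation. Wei and Lu (2026) prove first- and second-order bias bounds for a related loss in parametric models.

**Minimax rates.** The closest result is by Yi et al. (2026), who find the minimax rate for estimating $v$ from sampled snapshots. Their discretization error is $h^{\beta}$, under a bound on $\partial_t\rho$ in $C^\beta([0,1];\dot H^{-1})$. Smoothness of $v$ does not imply such a bound: moving ripples of fixed amplitude violate it for every $\beta>0$ as $N\to\infty$. Our optimal bounds require no regularity estimate on the density, and our barriers separate losses that receive the same data. Unlike Yi et al., we do not treat sampling noise.

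**Multistep methods and numerical dispersion.** Keller and Du (2021) analyze multistep methods for learning dynamics from trajectories. It is classical that difference schemes distort the speed of short waves (Trefethen, 1982). The resulting bias, and its reduction by filtering, are known in optical flow (Brandt, 1994; Christmas, 1998; Elad et al., 2005). Our examples use this mechanism. What we add is the exact part of the bias that survives every regularizer.

**Lower bounds for arbitrary regularizers.** Dauber et al. (2020) describe regularization through Pareto efficiency, and we adopt this formulation. Kale et al. (2021) prove lower bounds against arbitrary regularizers in stochastic convex optimization. Our comparison argument is a quantitative version of the weak axiom of revealed preference (Samuelson, 1938).

### 1.3 Our approach: Flows whose fields the loss exchanges

**The barrier.** The following calculation motivates our construction. A scheme of order $p$ misjudges the speed of a ripple by about $(hN)^p$. A field with $k$ bounded derivatives may itself contain a ripple of amplitude $N^{-k}$. When these sizes agree, both equal $h^{kp/(k+p)}$. At this scale, we construct two flows such that, on the data of either flow, the loss prefers every potential near the other's field to every potential near the correct one. A regularizer can overrule only one of these two preferences.

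**Avoiding the barrier.** AM differentiates the potential in time, and does so exactly. On band-limited potentials, its only discretization error is aliasing. We show that this error is controlled by the smoothness of the field alone.

### 1.4 Summary of contributions

All results concern exact marginals of the flows in Assumption 1.

- Determining the exact order of every multistep loss with nonnegative kinetic weights under the best data-independent regularizer (Proposition 1). Without bounds on derivatives of the density, the order of DICE is $2k/(k+2)$.
- Showing that trapezoidal AM on an explicit linear space attains the optimal order $k$, which none of these losses attains (Proposition 5).
- Showing that, without bounds on derivatives of the density, finite-difference losses need logarithmic width to reach order $k$, and that this width suffices (Proposition 7).

### 1.5 Outline

Section 2 defines the flows, losses, and regularizers. Section 3 gives the exact orders. Section 4 treats AM, and Section 5 treats growing stencils. We conclude in Section 6. The longer proofs are in Appendix A.

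## 2 Learning vector fields with multistep losses

We describe the flows in Section 2.1, a family of losses containing DICE in Section 2.2, and the measure of accuracy in Section 2.3.

### 2.1 The class of flows

Let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ carry normalized Lebesgue measure. Fix integers $d,k\ge1$ and $0\le a\le k-1$.

**Assumption 1 (The class $\mathcal M_{k,a}$).** The probability densities $\rho(t,\cdot)$ and the field $v=\nabla s^*$ are smooth on $\mathbb R\times\mathbb T^d$. They satisfy $\partial_t\rho+\nabla\cdot F=0$ with $F=\rho v$, and:

1. all derivatives of $v$ in $(t,x)$ of orders $0,\dots,k$ are bounded by one;
2. $\frac12\le\rho\le2$, and $|\partial_t^n\rho|\le1$ for $1\le n\le a$;
3. $v(t,\cdot)=0$ for $t\notin(0,1)$.

The case $a=0$ imposes no bound on derivatives of the density. The third condition removes effects of the endpoints. It only strengthens the lower bounds, but it is a restriction in the upper bounds.

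We observe $\rho(t_j)$ at $t_j=jh$ for $j=0,\dots,K$, where $h=1/K$. By the third condition, this determines $\rho(t_j)$ for all $j\in\mathbb Z$.

### 2.2 Multistep losses

A *scheme* consists of finitely supported real sequences $(\alpha_m)$ and $(\beta_m)$ with
$$
\sum_m\alpha_m=0,\qquad \sum_m m\alpha_m=1,\qquad \beta_m\ge0,\qquad \sum_m\beta_m=1 .
$$
Set $\theta=\sum m\beta_m$, $\sigma^2=\sum(m-\theta)^2\beta_m$, and $h_m=(m-\theta)h$. Define
$$
\mathsf Df(t)=\frac1h\sum_m\alpha_mf(t+h_m),\qquad \mathsf Bf(t)=\sum_m\beta_mf(t+h_m).
$$
The *classical order* $p\ge1$ is the largest integer such that $\mathsf Df=\mathsf Bf'$ for all polynomials of degree at most $p$. It is finite by Hermite interpolation.

Let $\tau_j=t_j+\theta h$ be the nodes, and let $w_0=w_K=h/2$ and $w_j=h$ otherwise. The loss of the scheme is
$$
L(s)=\sum_{j=0}^K\int\Big(\frac{w_j}2|\nabla s|^2\,\mathsf B\rho-h\,s\,\mathsf D\rho\Big)(\tau_j,x)\,dx. \tag{1}
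$$
It is defined on the set $\mathcal S$ of potentials with $s(\tau_j,\cdot)\in H^1$ for all $j$, and it involves only expectations under observed marginals. The condition $\sum\alpha_m=0$ makes it invariant under adding functions of time. The choice $\alpha_{\pm1}=\pm\frac12$, $\beta_0=1$ gives exactly the DICE loss on a uniform grid, including its endpoint terms.

We use the inner product $\langle f,g\rangle_h=\sum_jw_j\int (f\cdot g)(\tau_j,x)\,dx$ and its norm $\|\cdot\|_h$. Weighting by $\rho$ changes this norm by a factor of at most $\sqrt2$.

Define the compactly supported kernel $\kappa(z)=\sum_{m>z+\theta}\alpha_m$ and the operator $\mathsf Af(t)=\int\kappa(z)f(t+hz)\,dz$. Then $\mathsf Df=\mathsf Af'$, so that $\mathsf D\rho=-\nabla\cdot\mathsf AF$. Integrating by parts gives, with $e=\nabla s-v$,
$$
L(s)-L(s^*)=\tfrac12\langle(\mathsf B\rho)e,e\rangle_h-\langle G,e\rangle_h,\qquad
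G(\tau_j)=\Big(\frac h{w_j}\mathsf AF-v\,\mathsf B\rho\Big)(\tau_j). \tag{2}
$$
We call $G$ the *defect*.

### 2.3 Regularization

A *regularizer* is any function $\mathcal R:\mathcal S\to(-\infty,\infty]$. It may depend on $h$, the scheme, and the class, but not on the data. For $\eta\ge0$, call $\hat s$ *$\eta$-efficient* if
$$
L(\hat s)\le L(s)+\eta\qquad\text{whenever }\mathcal R(s)\le\mathcal R(\hat s).
$$
For $\eta=0$ we say *efficient*. This notion covers minimizers over any hypothesis class, minimizers over any sublevel set of $\mathcal R$, such as networks of a given size, and minimizers of $L+\lambda\mathcal R$ for any $\lambda>0$.

The best achievable error of the loss is
$$
\mathcal E_h=\inf_{\mathcal R}\ \sup_{(\rho,v)\in\mathcal M_{k,a}}\ \inf_{\hat s\text{ efficient}}\|\nabla\hat s-v\|_h ,
$$
with $\inf\emptyset=\infty$. The inner infimum allows the network size or the penalty weight to be chosen by an oracle that knows $v$.

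## 3 The exact order of multistep losses

Section 3.1 states the main result, and Section 3.2 gives the principle behind its lower bound. Section 3.3 compares it with optimal transport.

### 3.1 Matching upper and lower bounds

Write $z_+=\max\{z,0\}$ and define
$$
r_1=\frac{kp}{k+(p-a)_+},\qquad
r_2=\begin{cases}\dfrac{2k}{k+(1-a)_+},&\sigma>0,\\[2mm] \infty,&\sigma=0,\end{cases}
\qquad r=\min\{r_1,r_2\}.
$$
The exponent $r_1$ comes from dispersion. The exponent $r_2$ comes from averaging the density over times at which its velocity differs. Since $a<k$, we have $k+(p-a)_+>p$, and therefore $r<k$.

**Proposition 1 (Exact order).** *Fix a scheme. There are $c,C>0$, depending only on $k$, $a$, $d$, and the scheme, such that for all sufficiently small $h$,*
$$
c\,h^r\le\mathcal E_h\le C\,h^r .
$$
*The lower bound is witnessed by two flows that do not depend on $\mathcal R$, and it also holds for $ch^{2r}$-efficient potentials. The upper bound is attained by minimizing (1) over spatial trigonometric polynomials with frequencies $|\xi|\le h^{-r/k}$.*

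The proof is in Appendices A.1–A.3. DICE has $p=2$ and $\sigma=0$, which gives the following.

**Corollary 2 (Order of DICE).** *On $\mathcal M_{k,a}$, the best achievable order of DICE is $2k/(k+2)$ if $a=0$, is $2k/(k+1)$ if $a=1$, and is $2$ if $a\ge2$.*

In particular, no regularizer improves DICE beyond first order on $\mathcal M_{2,0}$. The table lists further examples.

| Loss | $p$ | Best order on $\mathcal M_{k,0}$ |
|---|---|---|
| Forward difference | $1$ | $k/(k+1)$ |
| DICE | $2$ | $2k/(k+2)$ |
| Milne–Simpson | $4$ | $\min\{4k/(k+4),\,2k/(k+1)\}$ |
| Central difference on $2M+1$ points | $2M$ | $2Mk/(k+2M)$ |

### 3.2 A lower bound for all regularizers

**Lemma 3 (Exchanged fields).** *Let $(\rho^\pm,v^\pm)\in\mathcal M_{k,a}$ have defects $G^\pm$, and let $\Delta=\|v^+-v^-\|_h>0$. Suppose that for some $\Gamma>0$ and $\nu\in(0,1]$,*
$$
\|G^\pm\|_h\le\Gamma,\qquad \langle G^\pm,v^\mp-v^\pm\rangle_h\ge\nu\Gamma\Delta,\qquad \Delta\le\nu\Gamma/16 .
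$$
*If $\hat s^\pm$ are $(\nu\Gamma\Delta/4)$-efficient for the respective losses $L^\pm$ and a common regularizer, then $\max_\pm\|\nabla\hat s^\pm-v^\pm\|_h>\nu\Delta/8$.*

*Proof.* Suppose both errors are at most $\nu\Delta/8$. By symmetry, assume $\mathcal R(\hat s^-)\le\mathcal R(\hat s^+)$. Let $s^+$ be a potential of $v^+$. From (2) and $0\le\mathsf B\rho^+\le2$,
$$
L^+(\hat s^+)-L^+(s^+)\ge-\tfrac18\nu\Gamma\Delta,
$$
$$
L^+(\hat s^-)-L^+(s^+)\le(2\Delta)^2-\nu\Gamma\Delta+\tfrac18\nu\Gamma\Delta\le-\tfrac58\nu\Gamma\Delta .
$$
Thus $L^+(\hat s^-)\le L^+(\hat s^+)-\nu\Gamma\Delta/2$, which contradicts the efficiency of $\hat s^+$. ∎

The two flows need not have the same marginals. This is why the lemma can give bounds that exceed the minimax error.

### 3.3 Relation to piecewise geodesic interpolation

The next statement follows from a standard stability argument for transport maps (see Manole et al., 2024). We include the proof in Appendix A.4.

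**Proposition 4 (Geodesic secants).** *Let $(\rho,v)\in\mathcal M_{1,0}$, and let $T_j$ be the optimal map from $\rho(t_j)$ to $\rho(t_{j+1})$, lifted so that $T_j(x)-x$ is a shortest displacement. For small $h$,*
$$
\|(T_j-\mathrm{id})/h-v(t_j)\|_{L^2}\le C_d\,h .
$$

On the same class, Proposition 1 gives order $2/3$ for DICE and order $p/(p+1)<1$ for a general scheme. So the comparison with geodesics made by Blickhan et al. (2025) does not extend to this class. Their error bound is not contradicted, since $\partial_t^2\rho$ is not uniformly bounded on it.

## 4 Comparing multistep losses to Action Matching

We now show that the marginals determine the field more accurately than any fixed multistep loss can recover it. In Sections 4 and 5, the nodes are $\tau_j=t_j$.

The AM loss with trapezoidal quadrature is
$$
L_{\rm AM}(s)=\sum_{j=0}^Kw_j\int\rho\,\big(\partial_ts+\tfrac12|\nabla s|^2\big)(t_j,x)\,dx-\Big[\int\rho s\,dx\Big]_{t=0}^{t=1}.
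$$
Let $V_N$ be the space of real spatial trigonometric polynomials with frequencies $|\xi|\le N$, and let $P_N$ be the orthogonal projection onto it. With the constant $c_*$ of Lemma 6 below, set
$$
\mathcal V=\operatorname{span}\{\sin(\pi nt)\,\phi(x):\ 1\le n\le K/\pi,\ \phi\in V_{c_*K}\}.
$$

**Proposition 5 (AM attains the optimal order).** *There are $c,C>0$, depending only on $k$ and $d$, such that the following holds for small $h$.*

1. *For every flow in $\mathcal M_{k,0}$, the loss $L_{\rm AM}$ has a minimizer over $\mathcal V$, and every minimizer satisfies $\|\nabla\hat s-v\|_h\le Ch^k$.*
2. *For every $a\le k-1$, every estimator based on the observed marginals has error at least $ch^k$ on some flow in $\mathcal M_{k,a}$.*

The second part uses the usual perturbation that vanishes at the observation times. The first part rests on the following estimate. It is a quantitative form of the principle that a transport equation is elliptic where the temporal frequency dominates the spatial one. Let $\Pi_\Omega$ project onto temporal frequencies $|\omega|\ge\Omega$.

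**Lemma 6 (Fast oscillations of long waves).** *There are $c_*\in(0,\frac12]$ and $C$, depending only on $k$ and $d$, with the following property. Let $(\rho,v)$ be a smooth solution of the continuity equation with period $2$ or $4$ in time. Suppose $|\rho|\le2$ and the derivatives of $v$ of orders $0,\dots,k$ are bounded by one. Then, over one period,*
$$
\|\Pi_\Omega P_{c_*\Omega}(\rho v)\|_{L^2_{t,x}}\le C\,\Omega^{-k}\qquad\text{for all }\Omega>0 .
$$

Both proofs are in Appendix A.5. They also show that, on $\mathcal V$, the AM loss is invariant under adding spatially constant elements of $\mathcal V$. Here the hypothesis space supplies the invariance, and no order is lost.

## 5 Finite differences with growing stencils

Proposition 1 concerns a fixed scheme. We now let the coefficients depend arbitrarily on $h$, which includes stencils optimized for low dispersion. A *finite-difference scheme of width $M$* is a scheme with $\beta_0=1$ and $\alpha_m=0$ for $|m|>M$.

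**Proposition 7 (Logarithmic width).** *Let $a=0$. There are $c,C,K_0>0$, depending only on $k$ and $d$, such that the following holds for $K\ge K_0$.*

1. *Every finite-difference scheme of width $1\le M\le(\log K)/400$ satisfies*
$$
\mathcal E_h\ge c\,h^kK^{k/(100M)} .
$$
2. *There is a finite-difference scheme of width $\lceil k\log_4K\rceil$ with $\mathcal E_h\le Ch^k$.*

*In particular, $\mathcal E_h=O(h^k)$ requires a width of at least a constant times $\log K$.*

The proof is in Appendix A.6, and its numerical constants are not optimized. The lower bound starts from the invariance condition $\sum\alpha_m=0$, which forces the differentiation formula to have relative error one at frequency $2\pi/h$. Analyticity then limits how small that error can be at lower frequencies.

## 6 Conclusions

On the classes $\mathcal M_{k,a}$, every fixed loss of the form (1) has an explicit best order below $k$, and a spectral cutoff already attains it. Order $k$ can be reached by logarithmically wide stencils, or by AM on a band-limited space.

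The barriers are worst-case statements, and the flows that witness them depend on $h$. They concern the learned field and exact expectations. They do not cover penalties constructed from the data, beyond the choice of a tuning parameter. We leave open the corresponding questions for the law of generated samples and for finitely many samples.

## Appendix A. Proofs

### A.1 Construction of the two flows

The flows depend only on the first coordinate, which we denote by $x$, and move in that direction. Fix the following smooth functions:

- $\chi\in C_c^\infty(0,\pi)$ with $\chi=1$ on $[\frac12,\frac52]$, and a nonzero $\psi\in C_c^\infty(1,2)$;
- a nondecreasing $\zeta$ with $\zeta(t)=0$ for $t\le\frac13$ and $\zeta(t)=1$ for $t\ge\frac23$;
- $u_1\in C_c^\infty(0,1)$ with values in $[0,1]$, such that on $[\frac14,\frac34]$ either $u_1=1$ (*constant speed*) or $u_1(t)=t$ (*acceleration*).

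For $N\ge1$, put $g(y)=N^{-1}\psi(y)\sin Ny$. Let $E$ be a smooth function, supported in $\operatorname{supp}\psi$, with
$$
|E^{(n)}|\le C_nN^n\quad(n\ge0),\qquad \int E^2\,dy\ge c . \tag{3}
$$
Take $0<\mu\le\delta\le\frac14$ and $0<\epsilon\le\mu N^{-k}$. Since $a\le k-1$,
$$
\epsilon N^{1+a}\le\mu. \tag{4}
$$
Set $u=\delta u_1$, $X(t)=\int_0^tu$, and $y=x-X(t)$. For $x\in[0,\pi]$, define
$$
W=\delta N^{-a}g(y)+\epsilon\,\zeta(t)E(y),\qquad U^\pm=-X(t)\chi(x)\pm W .
$$
Extend $U^\pm$ to odd periodic functions of $x$, and put
$$
\rho^\pm=1+\partial_xU^\pm,\qquad F^\pm=-\partial_tU^\pm,\qquad v^\pm=F^\pm/\rho^\pm .
$$
The continuity equation holds and the total mass is one. The fields are odd in $x$, so they have mean zero and are gradients. By symmetry, it suffices to compute on $[0,\pi]$.

We have $\chi=1$ near the support of $W$, and $\partial_tW=-u\,\partial_xW+\epsilon\zeta'E$. Hence
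$$
F^\pm=u\chi\pm(u\,\partial_xW-\epsilon\zeta'E),\qquad
v^\pm=v^0\mp\frac{\epsilon\zeta'E}{\rho^\pm},\qquad v^0=\frac{u\chi}{1-X\chi'} . \tag{5}
$$
By (3) and (4), every space-time derivative of order $n$ satisfies
$$
|\partial^nW|\le C_n'\,\delta N^{n-1-a}. \tag{6}
$$
Thus $|\partial_t^n(\rho^\pm-1)|\le C\delta$ for $0\le n\le a$. For small $\delta$, derivatives of order $n$ of $E/\rho^\pm$ are $O(N^n)$, so (5) gives $\|v^\pm\|_{C^k}\le C\delta$. We fix $\delta$, depending only on $k$ and the constants in (3), so that both flows belong to $\mathcal M_{k,a}$.

From now on, constants may depend on $\delta$ but not on $\mu$ or $h$, and $o(1)$ refers to $h\to0$.

**Lemma 8.** *Suppose that $\gamma>0$ satisfies $\epsilon\le\mu\gamma$, and that:*

*(a) $|G^\pm|\le C\gamma$ at all nodes;*

*(b) whenever $\tau_j\in[\frac13,\frac23]$ and $y\in[1,2]$,*
$$
\pm G^\pm(\tau_j,x)=\lambda_j\gamma E(y)+O\big((\mu+o(1))\gamma\big),\qquad\text{with }\lambda_j\ge c>0 .
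$$
*Then, for a sufficiently small fixed $\mu$ and all small $h$, there is a constant $c'>0$ with the following property. For every regularizer and all $c'\gamma\epsilon$-efficient $\hat s^\pm$, we have $\max_\pm\|\nabla\hat s^\pm-v^\pm\|_h\ge c'\epsilon$.*

*Proof.* By (5),
$$
v^--v^+=\epsilon\zeta'E\,(1/\rho^++1/\rho^-),
$$
and the last factor lies in $[1,4]$. The Riemann sums of $\zeta'$ and $\zeta'^2$ converge to positive limits. Therefore $\Delta\asymp\epsilon$ and, since $\zeta'\ge0$,
$$
\langle G^\pm,v^\mp-v^\pm\rangle_h=\langle\pm G^\pm,v^--v^+\rangle_h\ge(c-C\mu-o(1))\,\gamma\epsilon .
$$
For small $\mu$ and $h$, the first two hypotheses of Lemma 3 hold with $\Gamma=C\gamma$ and with $\nu$ independent of $\mu$ and $h$. The third holds after decreasing $\mu$, because $\Delta\le C\mu\gamma$. ∎

### A.2 The lower bound in Proposition 1

Put $N_h=h^{-r/k}$. Since $r<k$, we have $hN_h\to0$. For $1\le N\le N_h$, the definitions of $r_1$ and $r_2$ give
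$$
h^pN^{(p-a)_+}\le h^{r_1},\qquad\text{and, if }\sigma>0,\qquad h^2N^{(1-a)_+}\le h^{r_2}. \tag{7}
$$
At $N=N_h$, the inequality whose exponent equals $r$ is an equality.

We apply Lemma 8 with $\gamma=h^r$ and $\epsilon=\mu h^r$. The wave number $N$ will be either $N_h$ or a large constant $N_0$. In both cases, $\epsilon\le\mu N^{-k}$ for small $h$.

**Size of the defect.** For small $h$, the defects vanish at $j=0$ and $j=K$, because the flows are at rest near the endpoints. At any other node $t$, write $G=(\mathsf A-\mathsf B)F+(\mathsf BF-v\mathsf B\rho)$. By (5),
$$
G^\pm=-(\mathsf D-\mathsf B\partial_t)U^\pm+\sum_m\beta_m\rho^\pm(t+h_m)\big(v^0(t+h_m)-v^0(t)\big)+O(\epsilon). \tag{8}
$$
Taylor's formula gives $(\mathsf D-\mathsf B\partial_t)f=O(h^p\|f^{(p+1)}\|_\infty)$. More precisely, for a constant $c_p\ne0$,
$$
(\mathsf D-\mathsf B\partial_t)f=c_ph^pf^{(p+1)}+O(h^{p+1}\|f^{(p+2)}\|_\infty). \tag{9}
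$$
By (6), the first term of (8) is $O(h^pN^{(p-a)_+})$. Since $\sum\beta_mh_m=0$, the second is
$$
O\big(\sigma^2h^2(1+\|\partial_t\rho^\pm\|_\infty)\big)=O(\sigma^2h^2N^{(1-a)_+}).
$$
So (7) proves (a). It remains to check (b), at whose points $\chi=1$ and $v^0=u$.

**Case $r=r_1$.** Use constant speed. Take $N=N_h$ if $p>a$, and $N=N_0$ otherwise. Then $h^pN^{p-a}\asymp\gamma$. Choose
$$
E=(-1)^p\operatorname{sgn}(c_p)\,N^{-p}g^{(p+1)} .
$$
Up to sign, this equals $\psi(y)\sin(Ny+(p+1)\pi/2)+O(1/N)$. Hence (3) holds for all $N\ge N_0$ if $N_0$ is large.

On the stencil, $v^0=\delta$ and $X$ is affine. So the sum in (8) vanishes, and $X\chi$ contributes nothing to the first term. By (9),
$$
\pm G^\pm=|c_p|\,\delta^{p+2}h^pN^{p-a}E(y)+O\big(h^{p+1}N^{p+1-a}+\epsilon h^pN^{p+1}+\epsilon\big).
$$
By (4), the remainder is $O((hN+\mu)\gamma)$. This proves (b).

**Case $r=r_2<r_1$.** Use acceleration. Take $N=N_h$ if $a=0$, and $N=N_0$ otherwise. Then $h^2N^{1-a}\asymp\gamma$. Choose $E=-g''/N$, which satisfies (3) as before.

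By (7), the first term of (8) is $O(h^{r_1})=o(\gamma)$. The second equals
$$
\delta\sum_m\beta_mh_m\rho^\pm(t+h_m)=\pm\delta\sigma^2h^2\,\partial_t\partial_xW+O(h^3N^{2-a}).
$$
Moreover, $\partial_t\partial_xW=\delta^2tN^{1-a}E(y)+O(\epsilon N^2)$. With (4), we obtain
$$
\pm G^\pm=\delta^3\sigma^2t\,h^2N^{1-a}E(y)+O\big((\mu+o(1))\gamma\big).
$$
Since $t\ge\frac13$ and $\sigma>0$, this proves (b).

In both cases, Lemma 8 gives error at least $ch^r$ on one of the two flows, for all $ch^{2r}$-efficient potentials. ∎

### A.3 The upper bound in Proposition 1

Fix a smooth radial function $\varphi$ that is supported in the unit ball and equals one near zero. Let $J_b$ be the Fourier multiplier with symbol $\varphi(\cdot/b)$. Its convolution kernel is a Schwartz function with integral one and vanishing higher moments. Taylor's formula gives, for all $b>0$,
$$
\|J_bf\|_\infty\le C\|f\|_\infty,\qquad \|f-J_bf\|_\infty\le C_nb^{-n}\|f\|_{C^n}. \tag{10}
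$$
In this subsection, $J_b$ acts in space only.

Since $\mathsf B\rho\ge\frac12$, the loss has a minimizer $\hat s$ among potentials with values in $V_N$. Put $e=\nabla\hat s-J_Nv$. By (2), optimality gives
$$
\langle(\mathsf B\rho)e,e\rangle_h=\langle P_NG,e\rangle_h+\langle(\mathsf B\rho)(v-J_Nv),e\rangle_h .
$$
Using $\frac12\le\mathsf B\rho\le2$, we conclude that
$$
\|\nabla\hat s-v\|_h\le2\|P_NG\|_h+CN^{-k}. \tag{11}
$$
Only $a$ time derivatives of $\rho$ are controlled. The next lemma replaces Taylor's formula beyond that order. Put
$$
\Theta_n=h^nN^{(n-a)_+}+N^{-k}.
$$

**Lemma 9.** *Let $1\le N\le1/h$ and $t\in\mathbb R$, and let $I=[-C_0h,C_0h]$ for a fixed $C_0$. For all integers $n\ge0$ and $l\ge1$, each of the functions*
$$
z\mapsto P_{lN}\rho(t+z),\qquad z\mapsto P_{lN}F(t+z)
$$
*is within $C_{n,l}\Theta_n$, in $L^\infty(I;L^2)$, of an $L^2$-valued polynomial of degree less than $n$. For $n=0$, the polynomial is zero.*

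*Proof.* Put $v_i=J_N\partial_t^iv(t)/i!$ for $0\le i<k$. These functions are uniformly bounded. By Taylor's formula, (10), and $h^iN^{i-k}\le N^{-k}$,
$$
v(t+z)=\sum_{i<k}z^iv_i+O(N^{-k})\qquad\text{uniformly for }z\in I. \tag{12}
$$
The $v_i$ have frequencies at most $N$. Hence, in $L^2$,
$$
P_{lN}F(t+z)=\sum_{i<k}z^iP_{lN}\big(v_i\,P_{(l+1)N}\rho(t+z)\big)+O(N^{-k}).
$$
Suppose the claim for $\rho$ holds at all orders up to $n$ and for all $l$. In each term with $i\le n$, insert the approximation of order $n-i$. This gives a polynomial of degree less than $n$, with error $O(h^i\Theta_{n-i})=O(\Theta_n)$. The terms with $i>n$ are $O(h^n)$. So the claim for $F$ holds at order $n$.

For $n\le a$, the claim for $\rho$ is Taylor's formula. For $n\ge a$, insert the approximation of $P_{lN}F$ of order $n$ into
$$
P_{lN}\rho(t+z)=P_{lN}\rho(t)-\int_0^z\nabla\cdot P_{lN}\big(P_{lN}F(t+z')\big)\,dz' .
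$$
This gives a polynomial of degree less than $n+1$, with error $O(hN\Theta_n)=O(\Theta_{n+1})$. Induction on $n$ completes the proof. ∎

Choose $I$ to contain the stencil. At a node $t$ with $0<j<K$,
$$
P_NG=(\mathsf A-\mathsf B)P_NF+P_N\sum_m\beta_m\rho(t+h_m)\big(v(t+h_m)-v(t)\big).
$$
The operator $\mathsf A-\mathsf B$ is bounded in the supremum norm and annihilates polynomials of degree less than $p$. So the first term is $O(\Theta_p)$ in $L^2$.

The second term vanishes if $\sigma=0$. Otherwise, by (12), and with $v_1=0$ if $k=1$, it equals
$$
P_N\Big(v_1\sum_m\beta_mh_mP_{2N}\rho(t+h_m)\Big)+O(h^2+N^{-k}).
$$
Since $\sum\beta_mh_m=0$, Lemma 9 with $n=1$ bounds the sum by $Ch\Theta_1$.

At $j=0$ and $j=K$, the defect contains an additional term $\mathsf AF$. It is $O(h^k)$, because $|v|\le Ch^k$ within distance $O(h)$ of the endpoints. Altogether,
$$
\|P_NG\|_h\le C\big(h^pN^{(p-a)_+}+\sigma^2h^2N^{(1-a)_+}+N^{-k}\big).
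$$
Take $N=N_h$ and use (7) and (11). The minimizer $\hat s$ is efficient for the regularizer that is zero on this hypothesis space and infinite elsewhere. ∎

### A.4 Proof of Proposition 4

On $\mathbb R^d$, let $\Phi(x)=|x|^2/2+hs^*(t_j,x)$, and let $\Phi^*$ be its Legendre transform. For small $h$, both have Hessians between $\frac12\mathrm{Id}$ and $2\,\mathrm{Id}$. Hence $Q(x,y)=\Phi(x)+\Phi^*(y)-x\cdot y$ satisfies
$$
\tfrac14|y-x-hv(t_j,x)|^2\le Q(x,y)\le|y-x-hv(t_j,x)|^2 .
$$
Also, $Q(x,y)-|x-y|^2/2$ is the sum of a periodic function of $x$ and a periodic function of $y$. Its mean is therefore the same for all couplings of the two marginals.

The lifted flow map $\phi$ from $t_j$ to $t_{j+1}$ defines such a coupling, and $\phi(x)=x+hv(t_j,x)+O(h^2)$. By optimality of $T_j$,
$$
\int Q(x,T_j(x))\,\rho(t_j,x)\,dx\le\int Q(x,\phi(x))\,\rho(t_j,x)\,dx\le Ch^4 .
$$
The lower bounds on $Q$ and $\rho$ give the claim. ∎

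### A.5 Action Matching

In this subsection, $J_b$ acts in space and time. The bounds (10) remain valid.

*Proof of Lemma 6.* Put $N=c_*\Omega$. For $0\le z\le N$, let $Q_z=\Pi_{\Omega-z}P_{N+z}$ and $f(z)=\|Q_zF\|_{L^2}$. The continuity equation reads $\omega\hat\rho=-\xi\cdot\hat F$. Therefore
$$
\|Q_z\rho\|_{L^2}\le\frac{N+z}{\Omega-z}f(z)\le4c_*f(z).
$$
Multiplication by $J_bv$ shifts frequencies by at most $b$. If $z+b\le N$, then $Q_z(\rho J_bv)=Q_z\big((Q_{z+b}\rho)J_bv\big)$. With (10), we obtain
$$
f(z)\le C_1c_*f(z+b)+C_2b^{-k},
$$
where $C_1$ and $C_2$ depend only on $k$ and $d$.

Choose $c_*\le\frac12$ with $C_1c_*\le2^{-k-1}$. We iterate along $z_i=(1-2^{-i})N$, as in Giaquinta and Giusti (1982). Since $f$ is bounded,
$$
f(0)\le C_2\sum_{i\ge0}2^{-(k+1)i}\,(2^{-i-1}N)^{-k}\le CN^{-k}. \qquad ∎
$$

We need this estimate on the time grid. Put $N=c_*K$, and write $P_NF=F^{\rm lo}+F^{\rm hi}$ with $F^{\rm hi}=\Pi_KP_NF$. Split $P_N\rho$ in the same way.

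**Lemma 10.** *Under the hypotheses of Lemma 6, let $\mathsf T$ be a Fourier multiplier in time whose symbol is bounded by one on $|\omega|\ge K$. Then $\|\mathsf TF^{\rm hi}\|_h\le Ch^k$.*

*Proof.* For $l\in\mathbb Z$, let $f_l$ be the part of $\mathsf TF^{\rm hi}$ with temporal frequencies in $[(2l-1)\pi K,(2l+1)\pi K)$. Distinct frequencies in one band are orthogonal on the grid over a period. Hence $\|f_l\|_h\le\|f_l\|_{L^2_{t,x}}$.

Lemma 6 gives $\|f_0\|_{L^2}\le Ch^k$. The Cauchy–Schwarz inequality and Lemma 6 with $\Omega=2^iK$ give
$$
\sum_{2^i\le|l|<2^{i+1}}\|f_l\|_{L^2}\le2^{(i+1)/2}\|\Pi_{2^iK}P_NF\|_{L^2}\le C\,2^{i(1/2-k)}h^k .
$$
These bounds are summable over $i\ge0$, because $k\ge1$. ∎

*Proof of Proposition 5, part 1.* Normalize $s^*$ to have spatial mean zero. From $[0,1]$, extend $\rho$ evenly and $s^*$ oddly in time, with period $2$. By the third condition of Assumption 1, the extension is smooth and satisfies the hypotheses of Lemma 6.

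For $s\in\mathcal V$, the boundary terms of the loss vanish, and
$$
L_{\rm AM}(s)=\tfrac12\langle\rho\nabla s,\nabla s\rangle_h-\langle F,\nabla s\rangle_h+\ell(s),\qquad
\ell(s)=\langle\rho,\partial_ts\rangle_h+\langle F,\nabla s\rangle_h .
$$
In $\ell$, we may replace $\rho$ and $F$ by $P_N\rho$ and $P_NF$.

The low parts satisfy the continuity equation. Their contribution to $\ell(s)$ is therefore the trapezoidal sum of $\frac d{dt}\int\rho^{\rm lo}s\,dx$. This function is an even trigonometric polynomial with mean zero and frequencies at most $2K<2\pi K$. The trapezoidal rule on $[0,1]$ is exact for it, so the contribution is zero.

For the high parts, put $H=\partial_t^{-1}F^{\rm hi}$, so that $\rho^{\rm hi}=-\nabla\cdot H$. Lemma 10 gives $\|F^{\rm hi}\|_h\le Ch^k$ and $\|H\|_h\le Ch^{k+1}$. The trapezoidal rule is also exact for $|\nabla s|^2$ and $|\partial_t\nabla s|^2$, so $\|\partial_t\nabla s\|_h\le K\|\nabla s\|_h$. Thus
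$$
|\ell(s)|=\big|\langle H,\partial_t\nabla s\rangle_h+\langle F^{\rm hi},\nabla s\rangle_h\big|\le Ch^k\|\nabla s\|_h .
$$
It follows that $L_{\rm AM}$ is a coercive quadratic function of $\nabla s$ on $\mathcal V$, so a minimizer $\hat s$ exists.

The function $J_Ns^*$ is odd in time and belongs to $\mathcal V$. Put $e=\nabla\hat s-J_Nv$. Optimality and (10) give
$$
\tfrac12\|e\|_h^2\le\langle\rho e,e\rangle_h=\langle\rho(v-J_Nv),e\rangle_h-\ell(\hat s-J_Ns^*)\le Ch^k\|e\|_h .
$$
A further use of (10) proves the claim. ∎

*Proof of Proposition 5, part 2.* With $\zeta$ as in Appendix A.1, put
$$
U^\pm=\pm\delta h^{k+1}\zeta'(t)\sin(2\pi t/h)\sin x,\qquad \rho^\pm=1+\partial_xU^\pm,\qquad v^\pm=-\partial_tU^\pm/\rho^\pm .
$$
All derivatives of $U^\pm$ up to order $k+1$ are $O(\delta)$, and $v^\pm$ is odd in $x$. For a small fixed $\delta$, both flows therefore belong to $\mathcal M_{k,a}$.

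All their observed marginals are uniform, while $v^\pm(t_j,x)=\mp2\pi\delta h^k\zeta'(t_j)\sin x$. So $\|v^+-v^-\|_h\ge ch^k$, and any estimator errs by at least half this distance on one of the two flows. ∎

### A.6 Growing stencils

For a finite-difference scheme, $G=\mathsf AF-F$ at the interior nodes. At $j=0$ and $j=K$, we have $F=0$, so $G=2(\mathsf AF-F)$. The operator $\mathsf A-1$ multiplies $e^{i\omega t/h}$ by
$$
S(\omega)=\int\kappa(z)e^{i\omega z}\,dz-1=\frac{\sum_m\alpha_me^{im\omega}}{i\omega}-1 .
$$
The conditions on $(\alpha_m)$ give $S(0)=0$ and $S(2\pi)=-1$.

*Proof of Proposition 7, part 1.* All estimates below are uniform in the coefficients and in $M\le(\log K)/400$.

**A frequency with a large error.** Let $\Lambda=\sup_{\mathbb R}|S|\ge1$. If $\omega'\in[-\pi,\pi]$ is congruent to $\omega$ modulo $2\pi$, then $|S(\omega)+1|\le|S(\omega')+1|$. Together with $|S(2\pi)|=1$, this gives
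$$
\Lambda\le3\max_{|\omega|\le2\pi}|S(\omega)|. \tag{13}
$$
Fourier inversion on $[-\pi,\pi]$ gives $|\alpha_m|\le2\pi\Lambda$, so that $\|\kappa\|_{L^1}\le CM^2\Lambda$.

Bernstein's inequality states that $\sup_{\mathbb R}|f'|\le M\sup_{\mathbb R}|f|$ for every entire function $f$ of exponential type at most $M$ (Boas, 1954, Chapter 11). Hence $|S^{(n)}|\le M^n\Lambda$ on $\mathbb R$. Put
$$
n=25M,\qquad \omega_0=44\,h^{1/(100M)}\le1,\qquad \gamma=\max_{|\omega|\le\omega_0}|S(\omega)| .
$$
Interpolate $S$ at $n$ equispaced points of $[0,\omega_0]$, including the endpoints. Every $\omega\in[-2\pi,2\pi]$ is within distance $8$ of these points. At such $\omega$, the interpolation remainder is at most
$$
\Lambda\,\frac{(8M)^n}{n!}\le\Lambda\Big(\frac{8\mathrm e}{25}\Big)^n\le\frac\Lambda6 .
$$
The absolute values of the Lagrange basis polynomials sum to at most
$$
\Big(\frac{8(n-1)}{\omega_0}\Big)^{n-1}\frac{2^{n-1}}{(n-1)!}\le\Big(\frac{44}{\omega_0}\Big)^n=h^{-1/4}.
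$$
By (13), it follows that
$$
\gamma\ge h^{1/4}\Lambda/6 . \tag{14}
$$
The function $|S|$ is even and $M\Lambda$-Lipschitz, and $h^{1/2}M\Lambda=o(\gamma)$. So, for small $h$, there is $\omega_*\in[h^{1/2},\omega_0]$ with $|S(-\omega_*)|\ge\gamma/2$.

**The two flows.** Use Appendix A.1 with $a=0$, constant speed, and
$$
N=\frac{\omega_*}{\delta h},\qquad E(y)=\psi(y)\cos(Ny+\vartheta),\qquad \vartheta=\arg S(-\omega_*),\qquad \epsilon=\mu\Big(\frac{\delta h}{\omega_0}\Big)^k .
$$
Since $N\ge h^{-1/2}$, condition (3) holds for small $h$, with constants that depend only on $\psi$. Moreover, $\epsilon\le\mu N^{-k}\le\mu h^{1/2}\le\mu\gamma$ for small $h$.

By (5), we have $F^\pm=u\chi\pm\operatorname{Re}[Z(t,y)e^{iNy}]$, where
$$
Z=\delta u\,(\psi-i\psi'/N)+\epsilon e^{i\vartheta}\big(u\zeta(\psi'+iN\psi)-\zeta'\psi\big).
$$
By (4), the function $Z$ is uniformly bounded in $C^1$, and $Z=\delta u\psi+O(\mu+1/N)$.

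For $|z|\le M$, the bound $Nh\le1/\delta$ gives
$$
NX(t+hz)=NX(t)+Nh\,u(t)z+O(hM^2).
$$
Over the same stencil, $Z$ and $u\chi$ vary by $O(hM)$. Integrating against $\kappa$ and using $S(0)=0$, we obtain
$$
\pm(\mathsf AF^\pm-F^\pm)=\operatorname{Re}\big[S(-Nh\,u(t))\,Ze^{iNy}\big]+O(hM^4\Lambda).
$$
The remainder is $o(\gamma)$ by (14). Since $0\le Nhu\le\omega_0$, condition (a) of Lemma 8 holds.

For $t\in[\frac13,\frac23]$, we have $Nhu=\omega_*$. Hence
$$
\pm G^\pm=\delta^2|S(-\omega_*)|\,E(y)+O\big((\mu+o(1))\gamma\big),
$$
which is condition (b). The constants in Lemma 8 depend only on those in its hypotheses. It yields $\mathcal E_h\ge c\epsilon\ge c'h^kK^{k/(100M)}$. ∎

*Proof of Proposition 7, part 2.* Let $M=\lceil k\log_4K\rceil$ and $q_n=4^n(n!)^2/(2n+1)!\in(0,1]$. We use the classical central difference defined by
$$
\sum_m\alpha_me^{im\omega}=i\sin\omega\sum_{n<M}q_n\sin^{2n}(\omega/2),
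$$
which has width $M$. The power series $\arcsin z/\sqrt{1-z^2}=\sum_{n\ge0}q_nz^{2n+1}$ gives
$$
\omega=\sin\omega\sum_{n\ge0}q_n\sin^{2n}(\omega/2)\qquad\text{for }|\omega|<\pi .
$$
Thus $|S+1|\le1$ on $[-\pi,\pi]$, and by periodicity of the numerator also on $\mathbb R$. For $|\omega|\le1$,
$$
|S(\omega)|\le\sum_{n\ge M}4^{-n}\le\tfrac43h^k .
$$

Reflect the flow at $t=-\frac12$ and $t=\frac32$, evenly for $\rho$ and oddly for $v$. This gives a solution of period $4$ that agrees with the original on $[-1,2]$. For large $K$, this interval contains all stencils.

Take $N=c_*K$ and split $P_NF$ as in Appendix A.5. Lemma 10 gives $\|(\mathsf A-1)F^{\rm hi}\|_h\le Ch^k$. The function $F^{\rm lo}$ has temporal frequencies below $K$, where the multiplier is at most $\frac43h^k$. These frequencies are orthogonal on the grid, so $\|(\mathsf A-1)F^{\rm lo}\|_h\le Ch^k$ as well.

Hence $\|P_NG\|_h\le Ch^k$. The constant in (11) does not depend on the scheme, and the claim follows. ∎
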